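# A Short Proof of Identification from Three Sensitive Survey Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of An and Liu (2020) that three conditionally independent yes-no answers identify the prevalence of a sensitive trait and the response probabilities of respondents with and without it. We prove the theorem in a few lines under the original assumptions. An observable moment of the answers is a sum of two products, and the unknown probabilities can be read off from where it vanishes. The proof needs no matrices, covariance formulas or square roots. Its main step is that a product is zero only if one of its factors is.

**Keywords:** identification, latent class models, measurement error, sensitive questions

## 1 Introduction

Answers to questions on sensitive topics are often misreported, at rates the researcher does not know. An and Liu (2020) address this problem with the multiple response technique (MRT), in which each respondent answers three questions related to one unobserved binary trait. Their main result, Theorem 1, states that the distribution of the answers determines both the prevalence of the trait and the way each type of respondent answers. They establish it by diagonalizing an observable matrix.

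In this paper, we give a simpler proof. Center the first answer at its mean among respondents without the trait, and center the second at its mean among respondents with the trait. The product of the two centered answers then has mean zero in both groups, so it is orthogonal to every function of the third answer. Exactly one other pair of centers has this property, namely the pair obtained by exchanging the groups. The centers can therefore be recovered from the data.

This paper relates to two strands of literature. The first is latent class analysis and its econometric counterpart, where the mathematical content of the theorem is classical. It has been proved by spectral methods (Anderson, 1954; Hu, 2008) and by central moments (Lazarsfeld and Henry, 1968; Pearl and Tarsi, 1986; Zwiernik and Smith, 2012). It also follows from the uniqueness theorem of Kruskal (1977), as in Allman, Matias and Rhodes (2009). Our contribution is the proof alone, and it invokes none of these results.

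The second strand is closer in method. Xu (2017) and Gu and Xu (2019) shift response probabilities by constants so that some latent classes drop out of a moment. We borrow this device, which is in the spirit of Prony's method of annihilating polynomials. Hirose, Narahara and Kanamori (2026) and Kanamori, Hirose and Yamamoto (2026) characterize mixture components as the solutions of an observable independence restriction. Our step is to treat the shifts themselves as the unknowns of an observable equation, which then factors. We have not seen the theorem proved this way, although for so old a result we cannot rule out an earlier appearance.

Section 2 states the model and reviews the existing proofs. Section 3 presents our approach and compares it with them, and Section 4 concludes. Appendix A contains the complete proof. Appendix B treats a trait with more than two values.

## 2 Multiple Response Technique

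### 2.1 The model and assumptions

Let $X^*\in\{0,1\}$ be the unobserved trait, $X_1,X_2,X_3\in\{0,1\}$ the answers, and $Z$ the observed characteristics. We fix a value $z$. From now on, every probability and expectation is conditional on $Z=z$. The unknown parameters are

$$
\pi=\Pr(X^*=1),\qquad a_j=\Pr(X_j=1\mid X^*=0),\qquad b_j=\Pr(X_j=1\mid X^*=1),\qquad j=1,2,3.
$$

Both types are present, that is, $0<\pi<1$. This is implicit in An and Liu (2020), whose assumptions condition on each type. The next two assumptions are their Assumptions 3 and 4.

**Assumption 1.** *The answers $X_1,X_2,X_3$ are mutually independent given $X^*$.*

**Assumption 2.** *(i) $a_j\ne b_j$ for $j=1,2,3$. (ii) For $k=1$ or $k=2$, it is known which of $a_k$ and $b_k$ is larger.*

Part (i) says that every question is informative about the trait. Part (ii) fixes the labels of the two types. The probabilities $a_j$ and $b_j$ may equal zero or one, so truthful reporting is covered.

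### 2.2 Existing proofs

Apart from an appeal to Kruskal's theorem, we know of four routes to identification. Write $d_j=b_j-a_j$.

*Diagonalization.* Following Hu (2008), An and Liu (2020) factor two $2\times2$ probability tables and multiply one by the inverse of the other. They use the uniqueness of a normalized eigendecomposition of the product. Further inversions give the remaining parameters.

*Central moments.* One first derives the formulas

$$
C_{ij}=\pi(1-\pi)d_id_j,\qquad C_{123}=\pi(1-\pi)(1-2\pi)d_1d_2d_3
$$

for the covariances and the third mixed central moment. Elimination gives $d_1^2=(C_{123}^2+4C_{12}C_{13}C_{23})/C_{23}^2$. One then takes a square root, settles the signs and substitutes back. See Zwiernik and Smith (2012, Section 1).

*Signed mixtures.* One checks that the laws of $(X_1,X_2)$ given $X_3=0$ and given $X_3=1$ are distinct mixtures of the two latent laws. A covariance calculation shows that the line through them contains exactly two product laws. The mixing weights and Bayes' rule then give $\pi$, $a_3$ and $b_3$. This route rests on the geometry of $2\times2$ tables (Fienberg and Gilbert, 1970) and is a specialization of the two 2026 papers cited above.

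*Comparison of two parameter vectors.* In the method of Xu (2017), one supposes that two parameter vectors generate the same data. Shifts are taken from both vectors so that a single term survives on each side of a moment equation. Monotonicity conditions show that the surviving terms are nonzero, and ratios of such equations match the parameters in turn.

## 3 Identification by Factorization

### 3.1 The identification argument

For real numbers $s,t,u$, define

$$
F(s,t,u)=\mathbb E\big[(X_1-s)(X_2-t)(X_3-u)\big].
$$

This function depends only on the distribution of the answers. Under Assumption 1, it is a sum of two products, one for each type. A suitable choice of $u$ removes either product, so $F(s,t,u)$ vanishes for all $u$ only if each product vanishes separately. This leaves two possibilities for $(s,t)$ and yields the theorem of An and Liu (2020).

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then $\Pr(X_1,X_2,X_3\mid z)$ uniquely determines $\Pr(X^*\mid z)$ and $\Pr(X_j\mid X^*,z)$ for $j=1,2,3$.*

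*Proof.* See Appendix A. ∎

### 3.2 Comparison with existing proofs

The proof is simpler than those in Section 2.2 in three respects.

First, there is no system to solve by elimination. The only identity required is the law of total expectation for $F$, and it is never expanded. The roots are visible in its factors.

Second, there is no auxiliary nondegeneracy statement. The other routes must show that a table is invertible, that a covariance or a surviving term is nonzero, or that two observed mixtures differ. Here the only quantities that must be nonzero are $\pi$, $1-\pi$ and $b_j-a_j$, and they are nonzero by hypothesis.

Third, one step determines four response probabilities at once, already matched by type. The remaining two follow by symmetry.

Our equation is naturally related to the spectral one. The condition that $F(s,t,u)=0$ for all $u$ is equivalent to $(-s,\,1-s)$ being a left eigenvector, with eigenvalue $t$, of the matrix that An and Liu diagonalize (with $x_2=1$). Writing the condition as a scalar moment is what makes the matrix theory unnecessary.

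## 4 Conclusions

Identification in the MRT follows from locating the zeros of one observable moment. The proof uses exactly the original assumptions and no outside result. It does not even use that the answers are binary: for integrable real-valued answers, the same lines identify the prevalence and the mean answers of each type.

# Appendix

## A Proofs

**Proof of Theorem 1.** Number the questions so that the order of $a_1$ and $b_1$ is known. By Assumption 1, the observable function $F(s,t,u)=\mathbb E[(X_1-s)(X_2-t)(X_3-u)]$ equals

$$
(1-\pi)(a_1-s)(a_2-t)(a_3-u)+\pi(b_1-s)(b_2-t)(b_3-u).
$$

Recall that $0<\pi<1$ and $a_j\neq b_j$ for every $j$. Hence

$$
\begin{aligned}
F(s,t,u)=0\ \text{ for all }u
&\iff (a_1-s)(a_2-t)=0\ \text{ and }\ (b_1-s)(b_2-t)=0\\
&\iff (s,t)=(a_1,b_2)\ \text{ or }\ (s,t)=(b_1,a_2),
\end{aligned}
$$

where the first forward implication comes from setting $u=b_3$ and then $u=a_3$.

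The data thus determine these two points, and the known order of $a_1$ and $b_1$ tells which is which. This gives $a_1,b_1,a_2,b_2$. Exchanging $X_2$ and $X_3$ gives $a_3,b_3$. Finally, $\mathbb E X_1=a_1+\pi(b_1-a_1)$ gives $\pi$. ∎

## B An Extension: More Than Two Types

An and Liu (2020) remark, without a formal statement, that their result extends to a trait with more than two values. We prove the extension under rank conditions of the kind used by Hu (2008). The result is known and is not needed for Theorem 1. The argument follows the same pattern, with a general function of $X_1$ in place of $X_1-s$.

Let $X^*\in\{1,\dots,K\}$ with $\pi_k=\Pr(X^*=k)>0$, and let each answer take finitely many values. Write $P_{jk}$ for the probability vector of $X_j$ given $X^*=k$.

**Assumption 3.** *The vectors $P_{11},\dots,P_{1K}$ are linearly independent, and so are $P_{31},\dots,P_{3K}$. The vectors $P_{21},\dots,P_{2K}$ are distinct.*

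Two probability vectors are linearly independent exactly when they differ. For $K=2$ and binary answers, Assumption 3 therefore reduces to Assumption 2(i).

**Proposition 1.** *Suppose that Assumptions 1 and 3 hold. Then the distribution of $(X_1,X_2,X_3)$ determines $K$, and it determines the $\pi_k$ and $P_{jk}$ up to a common relabeling of the types.*

*Proof.* Consider pairs $(f,q)$, where $f$ is a real function with $\mathbb E f(X_1)=1$ and $q$ is a vector indexed by the values of $X_2$. Impose the observable restriction

$$
\mathbb E\Big[f(X_1)\big(\mathbf 1\{X_2=y\}-q(y)\big)\mathbf 1\{X_3=x\}\Big]=0\quad\text{for all }x,y. \tag{B.1}
$$

Put $w_k=\pi_k\,\mathbb E[f(X_1)\mid X^*=k]$, so that $\sum_k w_k=1$. By Assumption 1, the left side of (B.1) equals

$$
\sum_k w_k\big(P_{2k}(y)-q(y)\big)P_{3k}(x).
$$

The $P_{3k}$ are linearly independent, so (B.1) holds if and only if $w_k(P_{2k}-q)=0$ for every $k$. The $w_k$ sum to one and the $P_{2k}$ are distinct. This condition therefore says that, for some $k$, we have $q=P_{2k}$ and $w=e_k$, the $k$-th unit vector. Every $k$ occurs, because linear independence of the $P_{1k}$ makes the linear map $f\mapsto w$, defined on all real functions $f$, onto $\mathbb R^K$.

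The vectors $q$ that appear in solutions of (B.1) are thus exactly $P_{21},\dots,P_{2K}$. This determines $K$, and we use these vectors to label the types. For any solution $(f,P_{2k})$,

$$
\mathbb E\big[f(X_1)\mathbf 1\{X_3=x\}\big]=\sum_l w_lP_{3l}(x)=P_{3k}(x),
$$

which determines $P_{3k}$. Exchanging $X_1$ and $X_3$ determines $P_{1k}$ under the same labels. Finally, $w_k=1$ gives $\pi_k=1\big/\sum_v f(v)P_{1k}(v)$. ∎

As in Assumption 2(ii), a known strict ranking of the types by their probability of giving a specified answer removes the relabeling.
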